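# Asymptotic risk of semi-supervised learning with miscalibrated uncertain labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised classification with uncertain labels, each sample carries a declared probability of belonging to each class. We ask what the Bayes classifier of a large Gaussian mixture achieves when these probabilities are wrong. Its posterior is then a spin glass without the symmetry of Bayes-optimal inference. We prove that its free energy is nevertheless replica symmetric, for every signal to noise ratio, sample ratio and law of miscalibration, and we compute its risk. Two effects follow. With underconfident labels, adding unlabeled data can push the risk towards 1/2. With overconfident labels, the risk can jump.

## I. Introduction

The Bayes risk of semi-supervised learning is known exactly for large mixtures of two Gaussians [1], [2]. Léger and Couillet [3] extended the formula to uncertain labels, by using pre-estimated class probabilities as the prior of each sample. This presumes that the probabilities are calibrated: of the labels declared with confidence 90%, nine in ten are right. An annotator offers no such guarantee.

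However, removing this assumption changes the nature of the problem. The usual analysis relies on the Nishimori identities, which require a correct prior. Without them replica symmetry may break [4], and a few scalar equations no longer describe the posterior. Scalar formulas are known for some mismatched models with Gaussian priors or log-concave posteriors [5], [6]. With discrete unknowns, the general results are Parisi-type formulas [7], [8].

Parisi-type formulas have recently been obtained for the Hopfield model [9], [10] and for orthogonally invariant Ising models with external fields [11], which are close to our posterior. They are infinite-dimensional variational problems. They do not by themselves decide whether replica symmetry holds, or give the risk of a classifier. In the Sherrington–Kirkpatrick (SK) model, replica symmetry is decided by the de Almeida–Thouless condition when the external field is centered Gaussian [12] or constant [13]. The field created by miscalibrated labels can have any law.

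This article has two objectives:

- Show that no miscalibration invalidates the replica symmetric formula, and deduce the risk of the classifier that trusts the labels.
- Use this risk to describe what underconfidence and overconfidence cost.

The main new step is a scalar inequality. It shows that a solution which is stable with respect to its alignment with the true mean is also stable against replica symmetry breaking. An analogous principle is known for random-field ferromagnets [14], where it comes from correlation inequalities that are unavailable here.

Section II sets up the model. Section III states and interprets the main theorem, Section IV proves it, and Section V gives the two applications.

## II. Model and Main Objective

We observe samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ with hidden classes $y_i\in\{-1,1\}$. Each has an uncertain label $\varepsilon_i\in[-1,1]$, which declares that $y_i=1$ with probability $(1+\varepsilon_i)/2$. Unlabeled samples have $\varepsilon_i=0$.

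**Assumption 1 (Data).** $\mathbf x_i=y_i\boldsymbol\mu_0+\mathbf z_i$, where $\boldsymbol\mu_0$ is uniform on the sphere of known radius $\sqrt\lambda>0$ and the $\mathbf z_i\sim\mathcal N(0,\mathbf I_p)$ are independent of each other and of $\boldsymbol\mu_0$.

**Assumption 2 (Labels).** The pairs $(y_i,\varepsilon_i)$ are i.i.d. and independent of $\boldsymbol\mu_0$ and the noise. Writing $r_i=y_i\varepsilon_i$, and $r$ for a generic copy, $\mathbb P(r\ne0)>0$ and $\mathbb P(|r|<1)>0$.

**Assumption 3 (Growth rate).** $n/p\to c\in(0,\infty)$.

The labels are *calibrated* if $\mathbb E[y_i\mid\varepsilon_i]=\varepsilon_i$. We do not assume this, but the learner does. Its posterior on the mean $\boldsymbol\mu$ and the classes $\sigma_i$ is

$$\frac1{\mathcal Z_n}\prod_{i=1}^n\frac{1+\varepsilon_i\sigma_i}{2}\,e^{\sigma_i\boldsymbol\mu^\top\mathbf x_i}\,d\boldsymbol\mu ,$$

where $d\boldsymbol\mu$ is the uniform probability on the sphere. It predicts the sign of the posterior mean $\hat y_i$ of $\sigma_i$. Define

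$$L_r(u)=\log(\cosh u+r\sinh u),\qquad f_r(u)=L_r'(u)=\frac{\tanh u+r}{1+r\tanh u}.$$

Summing over the classes gives $\mathcal Z_n=\int\exp\big(\sum_iL_{r_i}(y_i\boldsymbol\mu^\top\mathbf x_i)\big)d\boldsymbol\mu$ and

$$y_n\hat y_n=f_{r_n}(\Lambda_n),\qquad \Lambda_n=\frac12\log\frac{\langle e^{y_n\boldsymbol\mu^\top\mathbf x_n}\rangle'}{\langle e^{-y_n\boldsymbol\mu^\top\mathbf x_n}\rangle'},\tag{1}$$

where $\langle\cdot\rangle'$ is the posterior built from the first $n-1$ samples. The score $\Lambda_n$ is independent of $r_n$. The *risk*, meaning the error probability on an unlabeled sample, is $\mathbb P(\Lambda_n<0)$.

Let $Z\sim\mathcal N(0,1)$ be independent of everything else, and let $\mathcal Q(x)=\mathbb P(Z>x)$. For calibrated labels, the limit of the risk given in [3] is $\mathcal Q(\sqrt{q_u})$, where

$$q_u=\lambda\frac{\lambda c\,q_v}{1+\lambda c\,q_v}\tag{2}$$

and $q_v=\mathbb Ef_r(q_u+\sqrt{q_u}Z)$. Our objective is the limit for an arbitrary law of $r$.

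## III. Main Results

For $|a|<\lambda$ and $a^2/\lambda\le w<\lambda$, define

$$\Phi(a,w)=\mathbb EL_r(a+\sqrt wZ)+\frac{\lambda-w}2+\frac1{2c}\left[\log\Big(1-\frac w\lambda\Big)+\frac{w-a^2/\lambda}{\lambda-w}\right].$$

Lemma 2 below shows that $\Phi(a,\cdot)$ has a unique minimizer $w(a)$, and that $\phi(a)=\Phi(a,w(a))$ is smooth and attains its maximum.

**Theorem 1.** *Under Assumptions 1–3:*

**(a)** *$\frac1n\log\mathcal Z_n\to\max_a\min_w\Phi(a,w)$ in $L^1$.*

**(b)** *Suppose that $\phi$ has a unique maximizer $a$, with $a\neq0$, and let $w=w(a)$. Then $\Lambda_n$ converges in law to $\mathcal N(a,w)$, and the risk converges to $\mathcal Q(a/\sqrt w)$. Moreover,*

$$a=\lambda c(\lambda-w)m,\qquad w=c(\lambda-w)^2(q+\lambda c\,m^2),\tag{3}$$

*where $m=\mathbb Ef_r(a+\sqrt wZ)$ and $q=\mathbb Ef_r(a+\sqrt wZ)^2$.*

When $a>0$, equation (3) shows that the risk is still $\mathcal Q(\sqrt{q_u})$ with $q_u$ given by (2), but now

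$$q_v=m^2/q.\tag{4}$$

Thus $q_v$ is the squared cosine between the soft predictions and the true classes. By (1), the theorem also gives the limiting law of the predictions on labeled samples.

**Remark 1 (The hypothesis in (b)).** It holds for a dense set of laws of $r$. Indeed, add small masses at $r=\pm1$. Since $L_{\pm1}(u)=\pm u$, moving mass from $-1$ to $1$ adds a linear function to $\phi$. For all but countably many slopes, the maximizer is then unique and nonzero. Corollary 2 shows that ties do occur.

**Remark 2 (Labels better than chance).** If $\mathbb E[r\mid|r|]$ is nonnegative and not identically zero, every maximizer is positive. Indeed, $\phi'(0)=\mathbb Ef_r(\sqrt{w(0)}Z)>0$, and for $a>0$,

$$\Phi(a,w)-\Phi(-a,w)=2\,\mathbb E\operatorname{artanh}\big(r\tanh(a+\sqrt wZ)\big)>0.$$

**Remark 3 (Calibrated labels).** In this case Remark 2 applies, and Bayes' rule gives $m=q$ on the line $w=a$. Hence

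$$\frac{d}{da}\Phi(a,a)=-\partial_w\Phi(a,a)=\frac a2\Big(\frac qa-\frac1{\lambda c(\lambda-a)}\Big).$$

By Lemma 1 below, $q/a$ is nonincreasing along this line. So $\Phi(a,a)$ has a unique maximizer $a_0$, and $w(a_0)=a_0$. Since $\phi(a)\le\Phi(a,a)$, this is also the unique maximizer of $\phi$. We recover the formula of [3], with $q_u=a_0$.

## IV. Proof of the Main Theorem

### A. The potential at its maximum

**Lemma 1.** *Let $H$ be Gaussian with any mean and variance $w>0$, and let $t=\tanh H$. Then*

$$w\,\mathbb E[(1-t^2)(1-3t^2)]+\sqrt6\,w\,\big|\mathbb E[t(1-t^2)]\big|\le\mathbb E\,t^2 .$$

Without the second term, this is the Latała–Guerra lemma [15, Prop. A.14.1].

*Proof:* By symmetry, take the mean to be $xw$ with $x\ge0$. Write $t(u)=\tanh u$, so that $(tt')'=(1-t^2)(1-3t^2)$ and $\mathbb E[tt']\ge0$. Set

$$I(u)=\int_0^us\,t(s)t'(s)\,ds=\frac{t(u)-ut'(u)}2,\qquad J(u)=\int_0^u\sinh(xs)\,t(s)t'(s)\,ds.$$

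By Gaussian integration by parts, the right side of the lemma minus the left side equals $2\mathbb E[tI]-(\sqrt6-x)w\,\mathbb E[tt']$. The density of $H$ is proportional to $e^{xu-u^2/2w}$. Fold the integrals onto $u>0$ and integrate the second one by parts. The difference becomes a positive multiple of

$$\int_0^\infty\big[2t(u)I(u)\cosh(xu)-(\sqrt6-x)\,uJ(u)\big]e^{-u^2/2w}\,du .$$

We show that the bracket is nonnegative. We may assume $0<x<\sqrt6$.

The ratio $J(u)/I(u)$ is an average over $[0,u]$ of the increasing function $\sinh(xs)/s$. In particular $uJ(u)\le\sinh(xu)I(u)$, so it suffices that

$$(\sqrt6-x)\tanh(xu)\le2\tanh u .$$

This holds in three cases:

- If $x\ge1$, because $\tanh(xu)\le x\tanh u$ and $x(\sqrt6-x)\le3/2$.
- If $1/2\le x\le1$, because $\sqrt6-x<2$.
- If $x<1/2$ and $\tanh^2(xu)\le3/5$, because $\tanh u\ge\tanh(2xu)\ge\frac54\tanh(xu)$.

In the remaining case, $x<1/2$ and $\tanh u\ge\tanh(2xu)\ge\sqrt{15}/4$. We bound the average over $[0,u]$ by the average over $[0,\infty)$:

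$$\frac{J(u)}{I(u)}\le\frac{J(\infty)}{I(\infty)}=x\int_0^\infty\frac{\cosh(xs)}{\cosh^2s}\,ds\le x\int_0^\infty\frac{\cosh(s/2)}{\cosh^2s}\,ds=\frac{\pi x}{2\sqrt2}.$$

Since $\cosh(xu)\ge\sqrt2\,xu$, we get $uJ(u)\le\frac\pi4I(u)\cosh(xu)$. Finally $\sqrt6\,\pi/4\le\sqrt{15}/2$, because $\pi^2\le10$. ∎

From now on, write

$$V=\lambda-w,\qquad v=w-a^2/\lambda,\qquad\theta=cV^2,\qquad t=f_r(a+\sqrt wZ),$$

with $m=\mathbb Et$ and $q=\mathbb Et^2$. Assumption 2 ensures $q>0$.

**Lemma 2.** *The function $\Phi(a,\cdot)$ has a unique minimizer, characterized by $v=\theta q$. The function $\phi$ is smooth and attains its maximum. At every local maximum of $\phi$, equation (3) holds and*

$$\theta\,\mathbb E\big[(1-t^2)\big(1-(1-z)t^2\big)\big]\le1+\frac z3+\frac{z^2}5\qquad\text{for all }z\in[0,1].\tag{5}$$

The case $z=0$ is the de Almeida–Thouless condition. The other values of $z$ will turn this local condition into a global one.

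*Proof:* Using $f_r'=1-f_r^2$, we find

$$\partial_a\Phi=m-\frac a{\lambda cV},\qquad\partial_w\Phi=\frac12\Big(\frac v\theta-q\Big).\tag{6}$$

Consider a point where $v=\theta q$. Define $\omega=w/\lambda$, $\ell=a^2/(\lambda w)$ and

$$A=\theta\,\mathbb E[1-t^2],\qquad B=\theta\,\mathbb E[t(1-t^2)],\qquad e=1-\theta\,\mathbb E[(1-t^2)(1-3t^2)].$$

Note that $\theta=(1-\ell)w/q$. Differentiating (6),

$$\theta\,\partial_a^2\Phi=A-1+\omega,\qquad\theta\,\partial_a\partial_w\Phi=-B-\frac a\lambda,\qquad2\theta\,\partial_w^2\Phi=e+\frac{2v}V.\tag{7}$$

If $|r|<1$, then $t=\tanh(\operatorname{artanh}r+a+\sqrt wZ)$ and Lemma 1 applies conditionally on $r$. Its inequality is trivial if $|r|=1$. We also have $w\,\mathbb E[(1-t^2)(1-3t^2)]=\frac12\mathbb E[(Z^2-1)t^2]\ge-q/2$. These two facts give

$$\ell+\sqrt6\,|B|\le e\le3/2.\tag{8}$$

Thus $\partial_w^2\Phi>0$ at every zero of $\partial_w\Phi$. Since $\partial_w\Phi$ is negative at $v=0$ and tends to $+\infty$ as $V\to0$, it has exactly one zero $w(a)$, which is smooth in $a$. The maximum of $\phi$ is attained because $\phi(a)\le\Phi(a,a^2/\lambda)\to-\infty$ as $|a|\to\lambda$.

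At a local maximum, both derivatives in (6) vanish, which gives (3). As $|a|/\lambda=\sqrt{\ell\omega}$, the condition $\phi''\le0$ together with (7) and (8) yields

$$
\begin{aligned}
(A-1+\omega)\Big(e+\frac{2v}V\Big)&\le2\big(|B|+\sqrt{\ell\omega}\big)^2\le\tfrac13\big(e-\ell+\sqrt{6\ell\omega}\big)^2\\
&\le\tfrac13\big(e+\tfrac32\omega\big)^2\le\Big(\frac e3+\omega\Big)(e+\omega).
\end{aligned}\tag{9}
$$

We claim that $A\le1+e/3$. We may assume $A>1$, and by (9) it is enough to show $2v/V\ge\omega$.

If $\ell\le1/2$, then $2v/V\ge w/V\ge\omega$. Suppose instead that $\ell>1/2$. From $\sqrt w(1-q)=\mathbb E[Zt]\le\sqrt q$ we get $1<A\le(1-\ell)/(1-q)$, so $q>\ell>1/2$. Since $|a|/\lambda=cV|m|\le cV\sqrt q$,

$$\frac vV=cVq\ge\sqrt{q\ell\omega}\ge\frac\omega2 .$$

This proves the claim.

The left side of (5) equals $A-\frac13(1-z)(A-1+e)$, which increases with $A$. By the claim and (8), it is at most

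$$1+\frac e9(4z-1)\le\max\Big\{1,\frac56+\frac{2z}3\Big\}\le1+\frac z3+\frac{z^2}5 .$$

The last step holds because $\frac16-\frac z3+\frac{z^2}5$ has negative discriminant. ∎

### B. The model at fixed alignment

Fixing $\boldsymbol\mu^\top\boldsymbol\mu_0$ will leave the following bipartite model. Let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^n$ and $\boldsymbol\tau$ uniform on the unit sphere of $\mathbb R^{p-1}$. Let $\mathbf M$ be a standard Gaussian matrix, and let $\mathbf k$ be an independent vector of i.i.d. copies of a square-integrable variable $k$. For $0\le v<T$, set

$$\mathcal G_n=\frac1n\mathbb E\log\int e^{\sqrt T\boldsymbol\sigma^\top\mathbf M\boldsymbol\tau+\mathbf k^\top\boldsymbol\sigma}\,d\boldsymbol\sigma\,d\boldsymbol\tau,\qquad\Gamma(v)=\mathbb E\log\cosh(k+\sqrt vZ),$$

$$\mathcal G(v)=\Gamma(v)+\frac{T-v}2+\frac1{2c}\Big[\log\Big(1-\frac vT\Big)+\frac v{T-v}\Big].$$

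For two configurations, write $R_1=\boldsymbol\sigma^\top\boldsymbol\sigma'/n$ and $R_2=\boldsymbol\tau^\top\boldsymbol\tau'$. Gibbs averages are denoted by $\langle\cdot\rangle$.

We use three published results.

**Synchronization** ([16, Thms. 2–4]; see [17, App. A] for the perturbation on general configuration spaces). Consider Hamiltonians made of the term $\mathbf k^\top\boldsymbol\sigma$ and an independent centered Gaussian field of variance $O(n)$. Their log-partition functions have fluctuations $O(\sqrt n)$. One can add a further independent centered Gaussian field, of variance $o(n)$, with the following effect. In every subsequential limit of the law of $(R_1,R_2)$ under $\mathbb E\langle\cdot\rangle$, both coordinates are nondecreasing functions of one random variable. In particular, their covariance is nonnegative.

**The Parisi formula** ([15, Ch. 14], in the control form of [18]; see also [12] for random fields). The SK model with covariance $n\theta R_1^2/2$ and field $\mathbf k$ has limiting free energy $\inf_\zeta\mathcal P(\zeta)$, over distribution functions $\zeta$ on $[0,1]$, where

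$$\mathcal P(\zeta)=\max_u\mathbb E\Big[\log\cosh\Big(k+\sqrt\theta W_1+\theta\!\int_0^1\!\zeta(s)u_s\,ds\Big)-\frac\theta2\int_0^1\!\zeta(s)(u_s^2+s)\,ds\Big].$$

Here $W$ is a Brownian motion, and $|u|\le1$ is progressively measurable for the filtration $(\mathcal F_s)$ generated by $k$ and $W$. For $\zeta_0=\mathbf 1_{[q,1]}$, the value is $\Gamma(\theta q)+\theta(1-q)^2/4$. It is attained at $u_s=\mathbb E[\tanh X_1\mid\mathcal F_s]$, where

$$X_0=k,\qquad dX_s=\theta\zeta_0(s)\tanh X_s\,ds+\sqrt\theta\,dW_s.$$

**The spherical SK model** (see [19]). With covariance $p\beta^2R_2^2/2$ and $\beta\ge1$, the free energy per dimension converges to $\beta-\frac34-\frac12\log\beta$.

The upper bound follows Mourrat's Hamilton–Jacobi method [20]. Full Parisi-type formulas for Ising–spherical models appear in [9], [10], but the bound we need has a short direct proof.

**Lemma 3.** *For every $v\in[0,T)$, $\limsup_n\mathcal G_n\le\mathcal G(v)$.*

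*Proof:* With independent standard Gaussian vectors $\mathbf g,\mathbf g'$ and $s=(s_0,s_1,s_2)\in[0,\infty)^3$, let

$$U_n(s)=s_0+s_1+s_2-\frac2n\mathbb E\log\int e^{\sqrt{s_0}\boldsymbol\sigma^\top\mathbf M\boldsymbol\tau+(\mathbf k+\sqrt{s_1}\mathbf g)^\top\boldsymbol\sigma+\sqrt{ns_2}\,\mathbf g'^\top\boldsymbol\tau}d\boldsymbol\sigma\,d\boldsymbol\tau.$$

Integration by parts gives $\nabla U_n=(\mathbb E\langle R_1R_2\rangle,\mathbb E\langle R_1\rangle,\mathbb E\langle R_2\rangle)\in[0,1]^3$. Let $U$ be any subsequential locally uniform limit of $U_n$.

The free energies are convex in $(\sqrt{s_0},\sqrt{s_1},\sqrt{s_2})$. Hence $U$ is differentiable at every interior point where a smooth function touches it from below. At such a point, add the synchronizing perturbation. It preserves convexity and the limit $U$, so the perturbed gradients converge to $\nabla U$. Therefore, at that point,

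$$\partial_0U\ge\partial_1U\,\partial_2U.\tag{10}$$

Let $\rho=v/T$ and $K=\frac1c[\log(1-\rho)+\frac\rho{1-\rho}]$, and define

$$\psi(s)=s_1+\rho s_0-2\Gamma(s_1+\rho s_0)+\rho s_2-K .$$

Then $\partial_0\psi=\partial_1\psi\,\partial_2\psi$, with both factors in $[0,1]$.

At $s_0=0$ the two layers decouple, and the spherical free energy converges to

$$\max_{|x|<1}\Big[x\sqrt{s_2/c}+\frac1{2c}\log(1-x^2)\Big]\le\frac{(1-\rho)s_2+K}2 .$$

This inequality combines $x\sqrt{s_2/c}\le\frac{(1-\rho)s_2}2+\frac{x^2}{2c(1-\rho)}$ with $\log(1-x^2)\le\log(1-\rho)+\frac{\rho-x^2}{1-\rho}$. Thus $U\ge\psi$ at $s_0=0$, and consequently $U-\psi\ge-s_0$ everywhere.

For $\delta>0$, the function

$$U-\psi+\delta\Big(2s_0+\frac1{T+1-s_0}+s_1+\frac1{s_1}+s_2+\frac1{s_2}\Big)$$

therefore attains its minimum on $[0,T+1)\times(0,\infty)^2$. If $s_0>0$ at a minimizer, then $\partial_0U<\partial_0\psi-2\delta$, while $\partial_jU\ge(\partial_j\psi-\delta)_+$ for $j=1,2$. The latter gives $\partial_1U\,\partial_2U\ge\partial_0\psi-2\delta$, contradicting (10).

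The minimum is thus attained at $s_0=0$ and is nonnegative. Letting $\delta\to0$ and using continuity gives $U(T,0,0)\ge\psi(T,0,0)$, which is the claim. ∎

The lower bound compares the model with the sum of an Ising and a spherical SK model. Decompositions and comparisons of this kind appear in [21], [22].

**Lemma 4.** *Let $\theta=c(T-v)^2$, $t=\tanh(k+\sqrt vZ)$ and $q=\mathbb Et^2$. If $v=\theta q$ and (5) holds, then $\liminf_n\mathcal G_n\ge\mathcal G(v)$.*

*Proof:* We first show that $\zeta_0=\mathbf 1_{[q,1]}$ minimizes $\mathcal P$, by the optimality criterion used in [12]. Insert the optimal control $u$ for $\zeta_0$ into $\mathcal P(\zeta)$. Convexity of $\log\cosh$ and the martingale property of $u$ give

$$\mathcal P(\zeta)-\mathcal P(\zeta_0)\ge\frac\theta2\int_0^1\big(\zeta(s)-\zeta_0(s)\big)\big(\mathbb Eu_s^2-s\big)\,ds .$$

It suffices to prove $\mathbb Eu_s^2\ge s$ for $s<q$, and $\mathbb Eu_s^2\le s$ for $s>q$. For $s\ge q$ we have $u_s=\tanh X_s$, and we identify $u_q$ with $t$.

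For $s<q$, the Gaussian Poincaré inequality and (5) at $z=0$ give

$$q-\mathbb Eu_s^2=\mathbb E\operatorname{Var}(t\mid\mathcal F_s)\le\theta(q-s)\,\mathbb E(1-t^2)^2\le q-s .$$

For $s>q$, put $\gamma=\theta(s-q)$. Let $\tilde{\mathbb E}$ integrate a variable $D$ against the symmetric probability measure $e^{-\gamma/2}\cosh(D)\,\mathcal N(0,\gamma)(dD)$, and let $S=\tanh D$. By Girsanov's theorem, the law of $X_s-X_q$ given $\mathcal F_q$ has density $1+tS$ with respect to this measure. Since $\tanh(X_q+D)=(t+S)/(1+tS)$,

$$
\begin{aligned}
\mathbb E[(u_s-t)^2\mid\mathcal F_q]&=\tilde{\mathbb E}\,\frac{S^2(1-t^2)^2}{1+tS}=\tilde{\mathbb E}\,\frac{S^2(1-t^2)^2}{1-t^2S^2}\\
&\le\tilde{\mathbb E}\big[S^2(1-t^2)\big(1-(1-S^2)t^2\big)\big].
\end{aligned}
$$

Average over $t$ and apply (5) with $z=S^2$:

$$\theta(\mathbb Eu_s^2-q)\le\tilde{\mathbb E}\Big[S^2+\frac{S^4}3+\frac{S^6}5\Big]\le\tilde{\mathbb E}[S\operatorname{artanh}S]=\tilde{\mathbb E}[D\tanh D]=\gamma .$$

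Hence $\mathbb Eu_s^2\le s$, and the SK free energy is $\Gamma(v)+\theta(1-q)^2/4$.

Now add to this SK model an independent spherical SK model with covariance $nT^2R_2^2/(2\theta)$. Its limiting inverse temperature is $\beta=T/V\ge1$, where $V=T-v$. The covariance of the sum exceeds the bipartite covariance $nTR_1R_2$ by $n(\theta R_1-TR_2)^2/(2\theta)$. Along the Gaussian interpolation from the sum to the bipartite model, the derivative of the free energy is therefore

$$\frac{\mathbb E\langle(\theta R_1-TR_2)^2\rangle-(\theta-T)^2}{4\theta}\ge-\frac{(\theta-T)^2}{4\theta}.$$

It follows that

$$\liminf_n\mathcal G_n\ge\Gamma(v)+\frac{(\theta-v)^2-(\theta-T)^2}{4\theta}+\frac1c\Big[\frac TV-\frac34-\frac12\log\frac TV\Big].$$

The middle term equals $\frac V2-\frac1{4c}-\frac v{2cV}$, so the right side is $\mathcal G(v)$. ∎

### C. The free energy

By rotation invariance, take $\boldsymbol\mu_0=\sqrt\lambda\,\mathbf e_1$. Write $y_i\mathbf x_i=(\sqrt\lambda\,\xi_i,\mathbf g_i)$. The variables $r_i$, $\xi_i\sim\mathcal N(1,1/\lambda)$ and $\mathbf g_i\sim\mathcal N(0,\mathbf I_{p-1})$ are independent. Write also $\boldsymbol\mu=(a/\sqrt\lambda,\sqrt T\boldsymbol\tau)$ with $T=\lambda-a^2/\lambda$. Under the prior, $a$ has density proportional to $(1-a^2/\lambda^2)^{(p-3)/2}$.

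We include a perturbation that will be needed for part (b). For a bounded continuous function $\chi$ and $\delta\in\mathbb R$, let

$$g_n(a)=\frac1n\log\int\exp\Big(\sum_iL_{r_i}(u_i)\Big)d\boldsymbol\tau,\qquad u_i=a\xi_i+\delta\chi(r_i,\xi_i)+\sqrt T\,\mathbf g_i^\top\boldsymbol\tau .$$

Let $\mathcal Z_n^\delta$ be the prior average of $e^{ng_n(a)}$. Let $\Phi_\delta$ be $\Phi$ with its first term replaced by $\mathbb EL_r(a\xi+\delta\chi(r,\xi)+\sqrt vZ)$. At $\delta=0$, these are $\mathcal Z_n$ and $\Phi$.

Each $L_r$ is 1-Lipschitz and vanishes at $0$. Hence $g_n$ is $\frac12$-Hölder with constant $O(\|\mathbf X\|_{\rm op}/\sqrt n)$, where $\mathbf X$ is the data matrix. This constant is bounded in $L^2$.

Removing sample $i$ changes $ng_n(a)$ by at most $\log\langle e^{|u_i|}\rangle$, with the Gibbs average taken without that sample. This quantity has bounded second moment, so the Efron–Stein inequality gives $\operatorname{Var}g_n(a)=O(1/n)$. Therefore the functions $\mathbb Eg_n$ are bounded and equicontinuous, and

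$$\mathbb E\sup_a|g_n(a)-\mathbb Eg_n(a)|\to0.\tag{11}$$

Assume first that $|r|$ is bounded away from 1, and put $h=\operatorname{artanh}r$. Then $L_r(u)=\log\cosh(u+h)-\log\cosh h$. Thus $\mathbb Eg_n(a)=\mathcal G_n-\mathbb E\log\cosh h$, for the field $k=h+a\xi+\delta\chi(r,\xi)$. Lemma 3 gives, for every admissible $(a,w)$,

$$\limsup_n\mathbb Eg_n(a)+\frac1{2c}\log\Big(1-\frac{a^2}{\lambda^2}\Big)\le\Phi_\delta(a,w).\tag{12}$$

When $\delta=0$, $a$ maximizes $\phi$ and $w=w(a)$, Lemmas 2 and 4 give the matching lower bound. Part (a) then follows from Laplace's method, using (11) and equicontinuity.

For a general law, replace $r$ by $r'=(1-1/j)r$. We have

$$|L_r(u)-L_{r'}(u)|\le\min\{2|u|,\ e^{2|u|}/j\}\le o_j(1)\,(1+u^2).$$

Also $\sum_iu_i^2\le2\lambda\|\mathbf X\|_{\rm op}^2+O(n)$. So $g_n$ and $\Phi_\delta$ change by $o_j(1)$, uniformly in $n,a,w$ (in $L^1$ for $g_n$). Letting $j\to\infty$ proves (12) and part (a) in general.

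### D. The law of the score

Let $a_*\ne0$ be the unique maximizer. Put $v(a)=w(a)-a^2/\lambda$ and $v_*=v(a_*)$.

By (11), (12) and part (a), the posterior mass of any neighborhood of $a_*$ tends to 1 in probability. Applied to $n-1$ samples, this gives $\mathbb E\langle|a-a_*|\rangle'\to0$. Let

$$Y_n=\frac12\log\frac{\langle e^{\sqrt T\mathbf g_n^\top\boldsymbol\tau}\rangle'}{\langle e^{-\sqrt T\mathbf g_n^\top\boldsymbol\tau}\rangle'} .$$

This variable is independent of $(r_n,\xi_n)$. The logarithms of its numerator and denominator are tight, by Jensen's inequality from below and Markov's inequality from above. Replacing $a\xi_n$ by $a_*\xi_n$ in either bracket of (1) changes that bracket by $O(\mathbb E\langle|a-a_*|\rangle')$ in $L^1$. Hence

$$\Lambda_n=a_*\xi_n+Y_n+o_{\mathbb P}(1).\tag{13}$$

It remains to identify the law of $Y_n$. The function $\delta\mapsto\frac1n\mathbb E\log\mathcal Z_n^\delta$ is convex, with derivative $\mathbb E[\chi(r_n,\xi_n)f_{r_n}(\Lambda_n)]$ at $0$. Since $L_r''\le1$, (11) and (12) give

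$$\limsup_n\frac1n\mathbb E\log\mathcal Z_n^\delta\le\sup_a\big[\phi(a)+\delta\Delta(a)\big]+\frac{\delta^2}2\|\chi\|_\infty^2,$$

where $\Delta(a)=\mathbb E[\chi(r,\xi)f_r(a\xi+\sqrt{v(a)}Z)]$ is bounded and continuous. By uniqueness of $a_*$, the right side is $\phi(a_*)+\delta\Delta(a_*)+o(\delta)$. Using part (a), convexity and both signs of $\delta$, the derivatives at $0$ converge to $\Delta(a_*)$.

Let $Y$ be a subsequential limit in law of $Y_n$, taken independent of $(r,\xi)$. By (13), for every bounded continuous $\chi$,

$$\mathbb E[\chi(r,\xi)f_r(a_*\xi+Y)]=\mathbb E[\chi(r,\xi)f_r(a_*\xi+\sqrt{v_*}Z)].$$

Now $\mathbb P(|r|<1)>0$, and $a_*\xi$ has a positive density on $\mathbb R$. Therefore $\mathbb E\tanh(x+Y)=\mathbb E\tanh(x+\sqrt{v_*}Z)$ for all $x$. Differentiate in $x$. The Fourier transform of $\cosh^{-2}$ has no real zero, so $Y\sim\mathcal N(0,v_*)$.

By (13), $\Lambda_n$ converges in law to $\mathcal N(a_*,a_*^2/\lambda+v_*)=\mathcal N(a_*,w(a_*))$. This proves part (b). ∎

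## V. Applications

We first take an underconfident annotator, whose labels are shrunk by a factor $\delta$. The condition $\lambda^2c<1$ below is the regime in which the data alone cannot be clustered.

**Corollary 1.** *Let $r=\delta r_0$, where $|r_0|\le1$ and $\mathbb Er_0>0$. Put $\eta=(\mathbb Er_0)^2/\mathbb Er_0^2$, and assume $\theta_0=\lambda^2c<1$. For small $\delta>0$, Theorem 1(b) applies with $a>0$, and*

$$\lim_{\delta\to0}q_v=\frac{1-\theta_0}{1+\lambda c\,\theta_0+(1-\theta_0)^2(1/\eta-1)}.\tag{14}$$

*Proof:* We have $\phi''\le\partial_a^2\Phi\le1-1/\theta_0<0$, so the maximizer is unique.

Let $h=\operatorname{artanh}r=O(\delta)$. Equation (3) gives

$$|a|\le\theta_0(\mathbb E|h|+|a|),\qquad w\le a^2/\lambda+\theta_0\big(\mathbb E(h+a)^2+w\big).$$

Hence $a=O(\delta)$ and $w=O(\delta^2)$. Expanding $\tanh$, we get $m=\mathbb Eh+a$ and $a=\theta_0m$ up to $O(\delta^3)$. So $\mathbb Eh=(1-\theta_0)m+O(\delta^3)$, and $a>0$. Likewise, up to $O(\delta^4)$,

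$$q=\operatorname{Var}h+m^2+w=(1/\eta-1)(1-\theta_0)^2m^2+m^2+\theta_0(q+\lambda c\,m^2).$$

Solving for $m^2/q$ gives (14). ∎

Suppose that every label is correct and is declared with the same small confidence. Then $\eta$ is the labeled fraction. Fix the number of labels and add unlabeled data until $\lambda^2c$ approaches 1. By (14), the limiting risk tends to $1/2$. For instance, with $\lambda=2$ and $p/8$ labeled samples, the formula gives a risk of about 33% without unlabeled data, and about 44% once unlabeled data bring $n$ to $0.24p$.

Unlabeled data are known to be harmful when the mixture model is wrong [23]. Here the mixture model and the signs of all labels are right, and only the declared confidence is wrong.

We now take an overconfident annotator. Every training sample has a label that is correct with probability $\kappa\in(1/2,1)$ and is declared with $|\varepsilon|=\tanh(\lambda b)$.

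**Corollary 2.** *Fix $\kappa$ and $\alpha=\lambda c$. There is $b_*>0$ with the following property. Let $\mathcal I\subset(0,\infty)$ be a compact interval containing $b_*$ in its interior. For all large $\lambda$, there is $b_\lambda$, tending to $b_*$, such that Theorem 1(b) applies with $a>0$ for every $b\in\mathcal I\setminus\{b_\lambda\}$. Uniformly on this set, as $\lambda\to\infty$,*

$$q_v=\begin{cases}1+o(1)&\text{if }b<b_\lambda,\\(2\kappa-1)^2+o(1)&\text{if }b>b_\lambda.\end{cases}$$

*In particular, for each sufficiently large $\lambda$, the limiting risk is discontinuous at $b_\lambda$.*

*Proof:* By Remark 2, we need only consider $a=\lambda x$ with $x\in(0,1)$. Let $d=2\kappa-1$. Since $\log\cosh u=|u|+O(1)$, we have, uniformly in $x$ and $b$,

$$\phi(\lambda x)/\lambda=\max\{d\,x,\ x-(1-d)b\}+\Psi(x)+O(\lambda^{-1/2}),$$

where

$$\Psi(x)=\min_{0<\nu\le1-x^2}\Big\{\frac\nu2+\frac1{2\alpha}\Big[\log\nu+\frac{1-x^2}\nu-1\Big]\Big\}.$$

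The minimizer solves $\alpha\nu^2+\nu=1-x^2$, so $\Psi'(x)=-x/(\alpha\nu)$ decreases strictly from $0$ to $-\infty$. For $s>0$, let $x_s$ be the maximizer of $sx+\Psi(x)$, which is strictly increasing in $s$. The two branches of the limit have equal maxima at

$$b_*=\frac1{1-d}\int_d^1x_s\,ds\in(x_d,x_1).$$

The limit is maximized only at $x_1$ if $b<b_*$, and only at $x_d$ if $b>b_*$. For large $\lambda$, all maximizers of $\phi(\lambda x)$ therefore lie in small neighborhoods of these points, and both neighborhoods compete only when $b$ is near $b_*$.

In the relevant neighborhoods, $|x-b|$ is bounded below, so $1-q$ is exponentially small in $\lambda$. Thus $\phi''\le1-q-1/(\alpha\lambda)<0$, and each neighborhood contains a single local maximum. Near $x_1$ we have $m\to1$, and near $x_d$ we have $m\to d$.

For $b$ near $b_*$, the first local maximum minus the second has derivative $\lambda(d-1+o(1))<0$ in $b$, by the envelope theorem. It therefore vanishes at exactly one point $b_\lambda$, which tends to $b_*$. Equation (4) concludes. ∎

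Below the threshold, the classifier overrules almost all wrong labels. Just above it, the classifier accepts almost all of them. By Remark 3, this coexistence of two maximizers is impossible with calibrated labels.

## VI. Concluding Remarks

The relation (2) between the two overlaps survives arbitrary miscalibration, once $q_v$ is read as the squared cosine (4). The qualitative picture does not survive: unlabeled data can be harmful, and the risk can be discontinuous in the declared confidence.

Replica symmetry has been proved here for the free energy and for the law of individual predictions. We have not described the predictions at a tie between maximizers, nor shown that they can be computed efficiently. The proof of Lemma 2 is specific to two classes and to a correctly specified $\lambda$, and we leave open whether wrong confidences alone can break replica symmetry with three or more classes.
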